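# A SHORT PROOF OF NEAR-OPTIMAL DISTRIBUTION FUNCTION ESTIMATION UNDER LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main result of Anonymous (2026): a finite-sample Kolmogorov bound for a locally private distribution function estimator, and an interactive lower bound that matches it up to logarithmic factors. The upper bound keeps its estimator and constants, and its probability and expectation forms come from one inequality. For the lower bound, the pigeonhole principle and Cauchy–Schwarz replace Fano's inequality and an imported privacy contraction theorem. This yields explicit constants and a failure probability tending to one. A separate elementary argument removes the remaining logarithmic gap. For $0<\varepsilon\le1$ and $N=n\tanh^2(\varepsilon/2)$, the minimax risk on the bounded-density class has exact order $(\log N)^{3/2}/\sqrt N$, with or without sequential interaction.

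## 1 INTRODUCTION

An estimate of a cumulative distribution function (CDF) should be accurate at all thresholds simultaneously. Raw data allow uniform error of order $n^{-1/2}$ (Dvoretzky et al., 1956). Under local differential privacy (LDP), the analyst sees only randomized reports. For $\varepsilon\le1$, the effective sample size falls to $N=n\tanh^2(\varepsilon/2)$. One threshold can still be estimated with error $N^{-1/2}$ (Warner, 1965), and the question is how much more the whole curve costs.

Hierarchies keep this cost logarithmic. Cormode et al. (2019) answer range queries by combining a tree of intervals with frequency reports such as optimized unary encoding (OUE; Wang et al., 2017). Edmonds et al. (2020) treat threshold queries through matrix factorization. Anonymous (2026), called *the source* below, analyzes a dyadic scheme named TreeOUE. Its main result has two halves, a finite-sample upper bound (Theorem 3.1 there) and an interactive lower bound (Theorem 3.4 there). Together they determine the minimax risk up to one logarithm at fixed privacy.

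The existing interactive lower bounds use information inequalities. The source combines the Kullback–Leibler contraction of Duchi et al. (2018) with a mutual-information bound and Fano's inequality. Aamand et al. (2025) take a similar route for quantiles. Liu et al. (2026) use Fisher information and the van Trees inequality to show that the integrated squared CDF risk has order $(\log N)^2/N$.

Our proof of the lower bound needs none of these tools. Among $M$ separated alternatives, there is one that the estimator selects with probability at most $1/M$ when the data are uniform. One application of Cauchy–Schwarz per user shows that it is still rarely selected when it is true. The closest precedent is the $\chi^2$ tensorization of Duchi & Ruan (2024). For the upper bound, we keep the exponential-moment idea of the source and shorten the argument around it. Appendix A compares the proofs and credits their ingredients.

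We also prove a matching lower bound of order $(\log N)^{3/2}/\sqrt N$, which to our knowledge is new. The same exponent was recently established for continual counting in the central model of approximate privacy, by arguments on trees (Bairaktari et al., 2026; Harrison & Leeman, 2026).

Section 2 defines the release, Section 3 states the results and Section 4 concludes. Appendices B and C are the complete simplified proof. Appendix D proves the matching bound and is not needed for them.

## 2 THE PRIVATE CDF RELEASE

### 2.1 POPULATION TARGET AND PRIVACY

Users hold independent observations $X_1,\dots,X_n$ from a law $P$ on $[0,1]$ with CDF $F$. Let $Z_0$ denote public randomness, independent of the data, and let $Z_i$ be the report of user $i$.

**Definition 2.1.** *A sequentially interactive protocol draws $Z_i$ from a Markov kernel $Q_i(\cdot\mid X_i,Z_{0:i-1})$. It is $\varepsilon$-LDP if, for almost every history,*
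$$Q_i(B\mid x,Z_{0:i-1})\le e^\varepsilon Q_i(B\mid x',Z_{0:i-1})\quad\text{for all }B,x,x'.$$
*It is noninteractive if the kernels ignore $Z_{1:i-1}$.*

An estimator is a function-valued map of $Z_{0:n}$ whose losses $\|\widehat F-F\|_\infty$ are measurable. Put
$$q=\frac1{1+e^\varepsilon},\qquad \rho=\tanh(\varepsilon/2),\qquad a=\frac\rho2=\frac12-q,\qquad N=n\rho^2.$$
For $0<\varepsilon\le1$,
$$e^\varepsilon-1=(e^\varepsilon+1)\rho\le4\rho.\tag{1}$$

The Hölder class $\mathcal F(s,L)$ consists of CDFs with $F(0)=0$ and $F(y)-F(x)\le L(y-x)^s$ for $x<y$. The class $\mathcal F_{\rm bd}\subset\mathcal F(1,3/2)$ consists of CDFs with a density between $1/2$ and $3/2$.

### 2.2 HIERARCHICAL REPORTS AND GRID APPROXIMATION

We restate the TreeOUE estimator of the source. Let $D=2^J$ with $1\le J\le n$, and assign $m=\lfloor n/J\rfloor$ users to each level $r=1,\dots,J$, with no user assigned twice. The level-$r$ cells are $((j-1)2^{-r},j2^{-r}]$, and the first also contains zero. A level-$r$ user $i$ reports one bit $Y_{i,I}$ for each cell $I$ of that level. Given $X_i$, these bits are independent with means $q+a\mathbf 1\{X_i\in I\}$.

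For $1\le k<D$, put $x_k=k/D$. Its binary truncations $t_r=2^{-r}\lfloor2^rx_k\rfloor$ increase from $t_0=0$ to $t_J=x_k$, and each step $t_r-t_{r-1}$ is $0$ or $2^{-r}$. The nonzero steps therefore partition $[0,x_k]$ into a family $\mathcal D(k)$ of cells from distinct levels. The raw estimate is
$$g_k=\frac1{ma}\sum_{I\in\mathcal D(k)}\ \sum_{i\text{ at the level of }I}(Y_{i,I}-q).\tag{2}$$
The released CDF has $\widehat F_{m,D}(1)=1$ and
$$\widehat F_{m,D}(x)=\min\Big\{1,\ \max\big(\{0\}\cup\{g_k:x_k\le x\}\big)\Big\},\qquad 0\le x<1.\tag{3}$$

Replacing every $g_k$ in (3) by $F(x_k)$ gives the source's left-grid approximation $F_D^\circ$, because $F$ is nondecreasing. Its error is $\omega_D(F)=\|F_D^\circ-F\|_\infty$, which is at most $LD^{-s}$ on $\mathcal F(s,L)$.

## 3 ESTIMATION GUARANTEES

### 3.1 UNIFORM RISK AND NEAR-OPTIMALITY

The first statement is Theorem 3.1 of the source, with the same estimator and constants.

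**Theorem 3.1 (Finite-sample upper bound).** *For every $\varepsilon>0$, TreeOUE is noninteractive and $\varepsilon$-LDP. For every CDF $F$ on $[0,1]$ and $0<\beta<1$, with probability at least $1-\beta$,*
$$\|\widehat F_{m,D}-F\|_\infty\le\frac1a\sqrt{\frac J{2m}\log\frac{2(D-1)}\beta}+\omega_D(F).\tag{4}$$
*The expected loss is at most the right side of (4) with $\beta=1$. On $\mathcal F(s,L)$, both bounds hold with $LD^{-s}$ in place of $\omega_D(F)$.*

Appendix B bounds the mean loss on an arbitrary event, which gives both assertions at once.

The second statement contains Theorem 3.4 of the source, whose constants are unspecified. Here and below, the infimum is over all sequentially interactive $\varepsilon$-LDP protocols and all estimators.

**Theorem 3.2 (Interactive lower bound).** *If $0<\varepsilon\le1$ and $N>1$, then*
$$\inf\sup_{F\in\mathcal F_{\rm bd}}\mathbb P_F\left\{\|\widehat F-F\|_\infty\ge\frac1{24}\sqrt{\frac{\log N}N}\right\}\ \ge\ 1-\left(\frac{\log N}{4\sqrt N}\right)^{1/4}>\frac13.\tag{5}$$

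Appendix C gives the proof. The two theorems recover Corollaries 3.2 and 3.5 of the source. Write $R_{n,\varepsilon}=\inf\sup_{F\in\mathcal F_{\rm bd}}\mathbb E_F\|\widehat F-F\|_\infty$.

**Corollary 3.3.** (a) *Fix $s\in(0,1]$ and $L<\infty$. Let $\varepsilon$ vary with $n$ so that $r_n=\sqrt N/\{\log(en)\}^{3/2}\to\infty$, and let $D$ be the least power of two that is at least $\max\{2,(Lr_n)^{1/s}\}$. Then the loss of $\widehat F_{m,D}$ is $O(r_n^{-1})$ in expectation and in probability, uniformly over $\mathcal F(s,L)$.*

(b) *There is a universal $C$ such that, for $0<\varepsilon\le1$ and $N\ge2$,*
$$\frac1{72}\sqrt{\frac{\log N}N}\le R_{n,\varepsilon}\le C\,\frac{(\log N)^{3/2}}{\sqrt N}.\tag{6}$$

### 3.2 THE EXACT MINIMAX SCALE

The source leaves open where the minimax risk lies between its two bounds. The upper bound in (6) is the correct order.

**Theorem 3.4 (Matching lower bound).** *There are universal $c,C,N_0>0$ such that, for $0<\varepsilon\le1$ and $N\ge N_0$,*
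$$\inf\sup_{F\in\mathcal F_{\rm bd}}\mathbb P_F\left\{\|\widehat F-F\|_\infty\ge c\,\frac{(\log N)^{3/2}}{\sqrt N}\right\}\ge1-CN^{-3/40}.$$
*Hence $R_{n,\varepsilon}\asymp(\log N)^{3/2}/\sqrt N$ for large $N$, and TreeOUE attains this order.*

The proof in Appendix D replaces triangular perturbations of the CDF by logarithmic peaks. Averaged over its location, such a peak is no more visible to a private channel than a triangle that is lower by a factor of order $\log N$.

## 4 CONCLUDING REMARKS

Near-optimality of TreeOUE follows from one exponential moment and one second moment. The lower bound changes method, while the upper bound is a shorter arrangement of the original idea. Our proofs cover the source's uniform-risk result. Its further results on studentization, confidence bands and least-squares reconstruction are not treated here.

Two questions lie beyond these arguments. One is the sharp constant in Theorem 3.4. The other is how the logarithmic factor disappears as $\varepsilon$ grows and the risk returns to order $n^{-1/2}$.

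## A Comparison with Earlier Proofs

| Step | The source | Appendices B and C |
|---|---|---|
| Monotonicity and step extension | Two stability lemmas (C.2, C.5) | Formula (3) is 1-Lipschitz |
| Probability and expectation bounds | Two separate optimizations | One inequality, (7) |
| Interaction | Quoted Kullback–Leibler contraction (Lemma C.6) | Cauchy–Schwarz and induction |
| Many alternatives | Information-radius bound, decoder and Fano's inequality | Pigeonhole principle |

**Upper bound.** The Bernoulli moment bound is that of Hoeffding (1963). Conditioning a maximal inequality on an event is a device from Massart (2007, Chapter 2). Some binomial concentration is unavoidable: for $J=1$ and a point mass at $1/2$, (4) says that the mean $\overline Y$ of $n$ fair bits satisfies $\mathbb P(1/2-\overline Y>t)\le2e^{-2nt^2}$ for $0<t<a$.

**Lower bound.** The triangular alternatives are those of the source. Second-moment bounds for many hypotheses are classical (Tsybakov, 2009, Chapter 2), and related packing arguments appear in central privacy (Bun & Steinke, 2016). Inequality (9) is a dual form of the $\chi^2$ tensorization of Duchi & Ruan (2024). We prove the case we need directly.

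**Matching bound.** The use of orthogonality to limit a private channel's total information follows Barnes et al. (2020) and Acharya et al. (2020). Liu et al. (2026) apply it to trigonometric perturbations of a CDF. Averaging over opposite shifts and comparing volumes adapts the Gaussian proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991, Chapter 3). Our contribution is to apply that argument to the likelihood of each fixed transcript, with logarithmic peaks as the shifts.

## B Proofs for Uniform Estimation

*Proof of Theorem 3.1.* The probability of a report $y$ is $\prod_Iq^{y_I}(1-q)^{1-y_I}$, which does not depend on the input, times either $1/(2q)$ or $1/\{2(1-q)\}$. These two factors have ratio $e^\varepsilon$, which proves privacy. No user consults another report.

Put $\Delta=\max_k|g_k-F(x_k)|$. Maxima and minima move by at most $\Delta$ when their arguments do. Thus (3) gives $\|\widehat F_{m,D}-F_D^\circ\|_\infty\le\Delta$, and the loss is at most $\Delta+\omega_D(F)$.

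Each user contributes at most one bit to (2), and $\mathbb EY_{i,I}=q+aP(I)$. Hence $ma\{g_k-F(x_k)\}$ is a centered sum of at most $mJ$ independent bits. The log moment generating function of a centered bit is at most $t^2/8$: it vanishes at zero together with its derivative, and its second derivative has the form $u(1-u)\le1/4$. With $v=J/(2ma^2)$, it follows that
$$\mathbb Ee^{\pm\lambda\{g_k-F(x_k)\}}\le e^{\lambda^2v/4}.$$

Let $A$ be any event of positive probability and let $\lambda>0$. Bounding $e^{\lambda\Delta}$ by the sum of these $2(D-1)$ exponentials and using Jensen's inequality gives
$$e^{\lambda\mathbb E(\Delta\mid A)}\le\frac{\mathbb Ee^{\lambda\Delta}}{\mathbb P(A)}\le\frac{2(D-1)}{\mathbb P(A)}\,e^{\lambda^2v/4}.$$
Take logarithms and optimize over $\lambda$ to obtain
$$\mathbb E\big(\|\widehat F_{m,D}-F\|_\infty\mid A\big)\le\sqrt{v\log\frac{2(D-1)}{\mathbb P(A)}}+\omega_D(F).\tag{7}$$
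When $A$ is the whole space, this is the expectation bound. When $A$ is the event that (4) fails, it forces $\mathbb P(A)\le\beta$. The Hölder case follows from $\omega_D(F)\le LD^{-s}$. □

## C Proofs for the Interactive Lower Bound

*Proof of Theorem 3.2.* Fix a protocol and an estimator, and divide $[0,1]$ into $M$ equal intervals. Let $F_j$ have density $3/2$ on the left half of interval $j$, density $1/2$ on its right half, and density $1$ elsewhere. Write $\mathbb P_j$ for the experiment under $F_j$ and $\mathbb P_0$ for the experiment under the uniform law.

The $F_j$ are at mutual distance $1/(4M)$, so the events
$$A_j=\{\|\widehat F-F_j\|_\infty<1/(8M)\}$$
are disjoint. Fix a $j$ with $\mathbb P_0(A_j)\le1/M$.

Given a history, abbreviate the next kernel by $Q(\cdot\mid x)$. Let $\mu$ and $\nu$ be the laws of the next report under $\mathbb P_j$ and $\mathbb P_0$. The two input laws differ by moving mass $1/(4M)$. By privacy and (1),
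$$|\mu(B)-\nu(B)|\le\frac{\sup_xQ(B\mid x)-\inf_xQ(B\mid x)}{4M}\le\frac{e^\varepsilon-1}{4M}\,\nu(B)\le\frac\rho M\,\nu(B).$$
Thus $d\mu/d\nu=1+h$ with $|h|\le\rho/M$ and $\int h\,d\nu=0$. For bounded $\phi$, Cauchy–Schwarz gives
$$\Big(\int\phi\,d\mu\Big)^2\le\kappa\int\phi^2\,d\nu,\qquad\kappa=1+\rho^2/M^2.\tag{8}$$

We claim that every bounded measurable function $\phi$ of $Z_{0:i}$ satisfies
$$(\mathbb E_j\phi)^2\le\kappa^i\,\mathbb E_0\phi^2.\tag{9}$$
For $i=0$ this holds because $Z_0$ has the same law in both experiments. For $i\ge1$, put $\bar\phi=\int\phi\,d\mu$, a function of $Z_{0:i-1}$. The induction hypothesis and (8) give
$$(\mathbb E_j\phi)^2=(\mathbb E_j\bar\phi)^2\le\kappa^{i-1}\mathbb E_0\bar\phi^2\le\kappa^i\,\mathbb E_0\phi^2.$$

Apply (9) to $\phi=\mathbf 1_{A_j}$, with $M=\lceil2\sqrt{N/\log N}\rceil$. Then
$$\mathbb P_j(A_j)^2\le\frac{e^{N/M^2}}M\le\left(\frac{\log N}{4\sqrt N}\right)^{1/2}\le\frac1{\sqrt{2e}}<\frac49.$$
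Since $M\le3\sqrt{N/\log N}$, this proves (5). □

*Proof of Corollary 3.3.* We have $m\ge n/(2J)$ and $\log\{2(D-1)\}\le2J$. By Theorem 3.1, the expected loss on $\mathcal F(s,L)$ is therefore at most
$$3J^{3/2}/\sqrt N+LD^{-s}.$$
In (a), $J=O\{\log(en)\}$ and $LD^{-s}\le r_n^{-1}$. This gives the expectation bound, and Markov's inequality gives the bound in probability. In (b), take $J=\lceil\frac12\log_2N\rceil$ for the upper bound. The lower bound follows from (5). □

## D Proofs for the Exact Minimax Scale

Fix a protocol with $0<\varepsilon\le1$. For a bounded density $f$, let $F_f$ be its CDF and $\mathbb P_f$ the law of the experiment. As before, $\mathbb P_0$ refers to the uniform density.

**Lemma D.1.** *Under $\mathbb P_0$, the conditional law of $X_i$ given $Z_{0:i}$ almost surely has a density $\psi_i$ with $|\psi_i-1|\le4\rho$. The likelihood ratio of the transcript under $\mathbb P_f$ relative to $\mathbb P_0$ is*
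$$p_f=\prod_{i=1}^n\int_0^1f\psi_i.$$

*Proof.* The observation $X_i$ is independent of $Z_{0:i-1}$. For any event $B$ determined by $Z_{0:i}$, privacy therefore places $\mathbb P_0(B\mid X_i=x)$ between $e^{-\varepsilon}\mathbb P_0(B)$ and $e^\varepsilon\mathbb P_0(B)$. Integrating over $x$ in an interval $I$ gives
$$e^{-\varepsilon}|I|\le\mathbb P_0(X_i\in I\mid Z_{0:i})\le e^\varepsilon|I|\quad\text{almost surely}.$$
A regular conditional law exists because $X_i$ is real. Almost surely it obeys these bounds for all rational intervals, so it has a density in $[e^{-\varepsilon},e^\varepsilon]$. The first assertion follows from (1).

If $Z_{0:i-1}$ has likelihood ratio $\ell$, then $(Z_{0:i-1},X_i,Z_i)$ has likelihood ratio $\ell f(X_i)$. Conditioning on $Z_{0:i}$ under $\mathbb P_0$ shows that $Z_{0:i}$ has likelihood ratio $\ell\int f\psi_i$. Induction gives the product formula. □

*Proof of Theorem 3.4.* Put
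$$K=\lfloor N^{1/10}\rfloor,\qquad\tau=\frac1{16\pi}\sqrt{\frac{\log K}N},\qquad\delta=\frac{\tau\log K}4,\qquad\gamma=2\pi K^2\tau.$$
Since $\gamma K^2\to0$ as $N\to\infty$, we may assume that $K\ge3$, $\gamma\le1/4$ and $(1+2\gamma)^{2K^2}\le2$.

**The densities and their shifts.** Consider the affine space
$$1+\operatorname{span}\{\cos2\pi kx,\ \sin2\pi kx:K\le k<K^2\},$$
whose dimension is at most $2K^2$. Let $\mathcal B$ and $\mathcal B'$ be its sup-norm balls about $1$ of radii $1/2$ and $1/2+\gamma$. Both consist of probability densities, and $F_f\in\mathcal F_{\rm bd}$ for $f\in\mathcal B$. Normalize Lebesgue measure on this space so that $\mathcal B$ has volume one. By scaling, $\mathcal B'$ has volume at most two.

For $t\in[0,1)$, define
$$G(x)=\sum_{K\le k<K^2}\frac{\cos2\pi kx}k,\qquad u_t(x)=\tau G'(x-t).$$
Then $\|u_t\|_\infty\le\gamma$, so $\mathcal B\pm u_t\subset\mathcal B'$. We have $G(0)\ge\log K$. Sums of $\cos2\pi kx$ over consecutive $k$ are bounded in absolute value by $1/|\sin\pi x|$, so summation by parts gives $|G(x)|\le1/(K|\sin\pi x|)$. As $|\sin\pi x|\ge2\operatorname{dist}(x,\mathbb Z)$,
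$$G(0)-G(x)\ge\log K-\tfrac12\ge\tfrac12\log K\quad\text{when }\operatorname{dist}(x,\mathbb Z)\ge1/K.\tag{10}$$

Fix a transcript for which the bounds on $\psi_i$ in Lemma D.1 hold. Let $\operatorname{Av}$ denote the average over a uniform $t\in[0,1)$ and an independent uniform sign $\sigma$.

**A random shift retains much of the likelihood.** For $f\in\mathcal B$, put $h_i(t)=\int u_t\psi_i\big/\int f\psi_i$. The denominator is at least $1/2$, so $|h_i(t)|\le2\gamma\le1/2$. The function $G'$ has mean zero, and its nonzero Fourier coefficients have modulus $\pi$. Parseval's identity therefore gives
$$\sum_{i=1}^n\int_0^1h_i(t)^2\,dt\le4\pi^2\tau^2\sum_{i=1}^n\|\psi_i-1\|_2^2\le64\pi^2\tau^2N=\tfrac14\log K.$$
By Lemma D.1, $p_{f\pm u_t}=p_f\prod_i\{1\pm h_i(t)\}$. The arithmetic–geometric mean inequality and the bound $\sqrt{1-y}\ge e^{-y}$ on $[0,1/4]$ yield
$$\frac{p_{f+u_t}+p_{f-u_t}}2\ge p_f\prod_i\sqrt{1-h_i(t)^2}\ge p_f\exp\Big\{-\sum_ih_i(t)^2\Big\}.$$
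Jensen's inequality in $t$ now gives
$$\operatorname{Av}\,p_{f+\sigma u_t}\ge K^{-1/4}p_f.\tag{11}$$

**Shifts of the success set rarely overlap.** Let $S=\{f\in\mathcal B:\|\widehat F-F_f\|_\infty<\delta\}$. Fix $w\in\mathcal B'$ and a sign $\sigma$, and suppose that $w-\sigma u_t$ and $w-\sigma u_{t'}$ both lie in $S$. Their CDFs differ by less than $2\delta$, so the masses they assign to any interval differ by less than $4\delta$. For the interval between $t$ and $t'$, this says
$$2\tau\{G(0)-G(t-t')\}=\left|\int_t^{t'}(u_{t'}-u_t)\right|<4\delta=\tau\log K.$$
By (10), $t$ and $t'$ are within $1/K$ of each other modulo one. Hence, for every $w\in\mathcal B'$,
$$\operatorname{Av}\,\mathbf 1\{w-\sigma u_t\in S\}\le2/K.\tag{12}$$

**Conclusion.** Integrate (11) over $S$, substitute $w=f+\sigma u_t$, and apply (12):
$$K^{-1/4}\int_Sp_f\,df\le\int_{\mathcal B'}p_w\operatorname{Av}\,\mathbf 1\{w-\sigma u_t\in S\}\,dw\le\frac2K\int_{\mathcal B'}p_w\,dw.$$
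Now take the expectation over the transcript under $\mathbb P_0$. Since $\mathbb E_0p_w=1$ and $\mathcal B'$ has volume at most two, Fubini's theorem gives
$$\int_{\mathcal B}\mathbb P_f\{\|\widehat F-F_f\|_\infty<\delta\}\,df\le4K^{-3/4}.$$
Some $f\in\mathcal B$ therefore has success probability at most $4K^{-3/4}=O(N^{-3/40})$. Finally,
$$\delta=\frac{(\log K)^{3/2}}{64\pi\sqrt N}\asymp\frac{(\log N)^{3/2}}{\sqrt N},$$
which proves the probability bound. Together with the upper bound in (6), it gives the order of $R_{n,\varepsilon}$. □
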